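# One graph modification lets robustly stable interaction networks approximate arbitrary dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Radhawi has studied seven elementary graph modifications of reaction networks, and has shown that six of them preserve the existence of a robust Lyapunov function when applied to a linear (mono-molecular) network. We show that one use of the seventh, adding a feedback species, suffices to approximate arbitrary dynamics. Fix a $C^1$ vector field in any dimension, a compact trapping region for it, and a tolerance. We construct a linear network with one added feedback species, together with mass-action rate constants and a trapping region. On this region, a polynomial function of the concentrations obeys the given differential equation within the tolerance, after a constant rescaling of time. The size of the network depends on the target and the tolerance, but it always has one steady state and one bimolecular reaction, $X+Y\to\emptyset$. In particular, one bimolecular reaction suffices for any finite number of coexisting attractors and for positive topological entropy. The same approximation result holds for networks with a flux-weighted Max-Min Lyapunov function after one catalyst is added or one reaction is reversed.

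## 1 Introduction

The kinetics of a Biological Interaction Network (BIN) are rarely known, so one would like to infer its behavior from its graph. Robust Lyapunov Functions (RLFs) serve this purpose, since they certify stability for all monotone kinetics at once [2, 3]. Two classes of networks have explicit RLFs: linear networks [4] and Max-Min networks [2]. Al-Radhawi [1] enlarged both classes by graph modifications, and thereby certified models of post-translational modification, kinetic proofreading and ribosome flow of arbitrary size.

The lists of permitted modifications in [1] have gaps. For linear networks the only missing one is the addition of a feedback species. This creates at most one bimolecular reaction, so one might hope that some weaker conclusion survives. Is the number of attractors bounded? Is chaos excluded?

In this work we answer both questions in the negative. Linear networks with one feedback species are *universal*: under mass-action kinetics they can emulate any vector field on a trapping region to any accuracy (Definition 2). The emulation is approximate, uses a polynomial readout of the concentrations, and needs a network whose size depends on the target and the accuracy. We prove the same for two modifications of Max-Min networks. Table 1 summarizes the results.

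| One modification | Linear network | Max-Min network |
|---|---|---|
| Adding an intermediate or a dimer | RLF preserved [1] | RLF preserved [1] |
| Adding a feedback species | **universal (Theorem 1)** | RLF preserved [1] |
| Adding a catalyst | RLF preserved [1] | **universal (Theorem 2a)** |
| Reversing a reaction | RLF preserved [1] | **universal (Theorem 2b)** |
| External or conserved regulation | RLF preserved [1] | not treated here |

*Table 1. The effect of one modification. Restricted catalysts and reversals do preserve Max-Min RLFs; see Remark 2.*

Complicated mass-action dynamics have been constructed before. One bimolecular reaction suffices for a Hopf bifurcation [5]. With more nonlinear reactions, there are networks with arbitrarily many limit cycles [6] and networks with proven chaos [7]. Plesa and Sprott [8] found chaos numerically with two bimolecular reactions. They also ask for a proof that three species cannot be chaotic when all nonlinear terms are negative [8, Problem 5.2]. Our Theorem 1 and Corollary 5 show that the restriction on the number of species cannot be dropped. The closest universality theorem is that of Dack, Qureshi, Ouldridge and Plesa [9]. There, concentrations track the target directly, but the number of bimolecular reactions grows with the dimension and the accuracy. To our knowledge, universality with a bounded number of nonlinear reactions is new. The number one is optimal, since otherwise the differential equation is affine.

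We encode the target in the amplitudes of several fast oscillations. Choi and LeBlanc [10] realized amplitude equations in scalar delay equations by choosing the nonlinearity. Here the nonlinearity is fixed, and only a positive linear filter can be chosen. Reusing one nonlinear element for many signals is an idea from reservoir computing [11]. Our proof also uses averaging, an identity of Manley–Rowe type [12], the linear chain trick [13], and the dominant pole of positive realization theory [14]. The reaction $X+Y\to\emptyset$ is the sequestration step of antithetic feedback [15].

Section 2 gives definitions, Section 3 states the main results, and Section 4 derives consequences. The longer proofs are in the appendix.

## 2 Background and Notation

### 2.1 Networks and Robust Lyapunov Functions

A BIN with stoichiometry matrix $\Gamma$ and rate vector $R$ evolves by $\dot x=\Gamma R(x)$. Trajectories remain in their *stoichiometric classes*, which are the nonnegative parts of translates of $\operatorname{Im}\Gamma$. Under *mass-action* kinetics, each rate is a positive constant times the product of the reactant concentrations. Lower-case letters denote concentrations. An RLF is a nonnegative function of the rates that vanishes exactly at steady states and is non-increasing for all admissible monotone kinetics [1].

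A network is *linear* if each side of each reaction is a single species or $\emptyset$. Then $\|\dot x\|_1$ is an RLF [1, Theorem 1]. We call a network *Max-Min* if $\ker\Gamma$ is spanned by a positive flux $\bar r$ and each species is a reactant of exactly one reaction. Then
$$V=\max_j R_j/\bar r_j-\min_j R_j/\bar r_j \tag{1}$$
is an RLF [1, Theorem 2 and Remark 1].

### 2.2 Graph modifications

We need three of the modifications in [1, Definition 3].

1. *Adding a feedback species.* A new species becomes an extra product of one reaction and an extra reactant of another.
2. *Adding a catalyst for $W$.* A new species is produced wherever $W$ is consumed and consumed wherever $W$ is produced, with the same coefficients.
3. *Reversal.* The reverse of one reaction is added.

### 2.3 Emulation

**Definition 1.** A *trap* for a $C^1$ vector field $F$ is a nonempty compact set
$$\mathcal U=\{x\in\Omega:\psi_1(x)\le0,\dots,\psi_r(x)\le0\},$$
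where $\Omega$ is open, the $\psi_j$ are $C^1$, and $D\psi_j(x)F(x)<0$ whenever $x\in\mathcal U$ and $\psi_j(x)=0$.

A trap is forward invariant and has nonempty interior. Its *attractor* is the largest invariant set in it.

**Definition 2.** Let $K\subset\mathbb R^d$ be a trap for a $C^1$ vector field $f$, and let $\eta>0$. We say that $F$ *$\eta$-emulates* $(f,K)$ if there are a trap $\mathcal U$ for $F$, a polynomial map $\Pi$, and a constant $\kappa>0$ such that:

1. $\Pi(\mathcal U)=K$, and $\Pi$ has a continuous right inverse $\iota:K\to\mathcal U$;
2. $|\kappa^{-1}D\Pi(x)F(x)-f(\Pi(x))|<\eta$ for all $x\in\mathcal U$.

A family of networks is *universal* if every $(f,K)$ is $\eta$-emulated, for every $\eta>0$, by the mass-action system of some member. Here the system is restricted to a stoichiometric class, and $\mathcal U$ must lie in the positive orthant.

By compactness, the strict inequalities in both definitions persist when $F(x)$ is replaced by any vector within some fixed distance of it. We call such a distance a *margin*. In particular, emulation holds on an open set of rate constants.

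## 3 Universal Graph Modifications

### 3.1 Linear networks

For $L\ge1$, let $\mathscr N_L$ be the linear network
$$\emptyset\rightleftharpoons X\to P_1\to\cdots\to P_L,\qquad P_j\to C\quad(1\le j\le L),\qquad C\rightleftharpoons C^*,\qquad C\to\emptyset.$$
Add a feedback species $Y$ by replacing $C\to C^*$ and $X\to\emptyset$ with
$$C\to C^*+Y,\qquad X+Y\to\emptyset.$$
Call the result $\tilde{\mathscr N}_L$.

**Theorem 1.** *The family $\{\tilde{\mathscr N}_L\}_{L\ge1}$ is universal.*

**Remark 1.** For all mass-action rate constants, $\tilde{\mathscr N}_L$ has exactly one steady state. Indeed, at a steady state $p_j,c,c^*$ are fixed positive multiples of $x$, so $Y$ is produced at a rate $ax$ with $a>0$. The remaining equations have the form $ax=k_2xy$ and $k_0=k_1x+k_2xy$, and they determine $x$ and $y$.

### 3.2 Max-Min networks

Let $n_0,\dots,n_L$ be positive integers, and put $U=1+n_0+\dots+n_L$. Consider the chain
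$$P_j\to P_{j+1}+n_jY\quad(1\le j<L),\qquad P_L\to n_LY. \tag{2}$$
Let $\mathscr A$ consist of (2) and
$$\emptyset\to W+P_1+n_0Y,\qquad Y\to W,\qquad W\to\emptyset.$$
Let $\mathscr B$ consist of (2) and
$$\emptyset\to W+UE,\qquad W\to X+Y,\qquad X\to P_1+n_0Y,\qquad Y+E\to\emptyset.$$

In both networks each species has one consuming reaction, and the inflow determines the flux. Give the inflow flux $1$. Then $Y\to W$ has flux $U-1$, the reactions $W\to\emptyset$ and $Y+E\to\emptyset$ have flux $U$, and all others have flux $1$. Hence $\mathscr A$ and $\mathscr B$ are Max-Min networks.

**Theorem 2.** *As $L$ and $n_0,\dots,n_L$ vary, each of the following families is universal:*

*(a) the networks $\mathscr A$ with a catalyst $X$ added for $W$;*

*(b) the networks $\mathscr B$ with the reverse of $W\to X+Y$ added.*

The networks in (a) have one bimolecular reaction, and those in (b) have two.

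**Remark 2.** Theorem 7 of [1] permits the reversal of a reaction whose products are not produced elsewhere. Part (b) shows that this hypothesis cannot be omitted.

Theorem 6 of [1] permits all catalysts, but it needs a similar hypothesis. Its proof requires the new species to be a reactant of only one reaction, which holds when $W$ has one producing reaction. In $\mathscr A$ there are two, and the modified reactions are
$$X\to W+P_1+n_0Y,\qquad X+Y\to W,\qquad W\to X. \tag{3}$$
One can check directly that (1) fails here. Take $L\ge2$ and a state where the ratios $R_j/\bar r_j$ are $\frac32,\frac12,1$ for (3) and $\frac14$ for (2). Then $\dot x=(U-2)/2>0$ and $\dot p_2=0$, so $\dot V>0$.

### 3.3 The common mechanism

In all three families, $X$ is supplied at an essentially constant rate and is either removed by $Y$ or sent down a chain that produces $Y$. When the auxiliary species are fast, the dynamics reduce to
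$$\dot u=-\delta_0-\sum_{j=1}^Lb_j\delta_j,\qquad \dot\delta_j=k(\delta_{j-1}-\delta_j)\quad(1\le j\le L),\qquad \delta_0=\varphi(u):=\frac u{1+u}. \tag{4}$$
Here $u$ is an affine function of $y$, and $\delta_j$ is an affine function of $p_j$. Both theorems follow from the next one.

**Theorem 3.** *For every $(f,K)$ and $\eta$ as in Definition 2, there are $L$, $k>0$, and positive rationals $b_1,\dots,b_L$ with sum greater than $1$ such that (4) $\eta$-emulates $(f,K)$. The trap can be chosen inside $\{|u|\le\frac12,\ |\delta_j|\le\frac12\}$.*

The chain will sustain $d$ small oscillations with frequencies $\omega_1,\dots,\omega_d$ and squared amplitudes proportional to $I_1,\dots,I_d$. The nonlinearity generates each combination frequency $\beta\cdot\omega$ with $\beta\in\mathbb Z^d$. Damping or amplifying that frequency moves $I$ along the vector field $\beta\prod_lI_l^{|\beta_l|}$. Linear combinations of these fields approximate any $f$.

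## 4 Applications

Throughout this section, fix one of the three universal families.

### 4.1 Tracking and coexisting attractors

Suppose that a network $\eta$-emulates $(f,K)$, and let $x(0)\in\mathcal U$. Let $I(\tau)$ solve $I'=f(I)$ with $I(0)=\Pi(x(0))$. If $\ell$ is a Lipschitz constant of $f$ on $K$, then Grönwall's inequality gives
$$|\Pi(x(\tau/\kappa))-I(\tau)|\le\eta\tau e^{\ell\tau}.$$
So one network tracks all trajectories in $K$ over a prescribed time interval. Emulation also has consequences for infinite time.

**Corollary 4.** *For every $N$, some member of the family has mass-action rate constants with $N$ disjoint positive traps in one stoichiometric class, none of which contains a steady state.*

*Proof.* Take a planar field $f$ with $N$ disjoint annular traps on which it does not vanish. Let $K$ be their union, and take $\eta<\min_K|f|$. The parts of $\mathcal U$ over the annuli are disjoint traps, and $D\Pi\,F\ne0$ on them. ∎

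### 4.2 Chaos

**Corollary 5.** *Some member of the family has mass-action rate constants with a positive trap whose attractor has positive topological entropy. The attractor has a global cross-section whose return map factors onto the automorphism $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ of $\mathbb T^2$.*

*Proof.* We use Franks' semiconjugacy argument [16]. Embed the suspension $M$ of $A$ in some $\mathbb R^d$. Let $K$ be a thin closed tube around $M$, with nearest-point projection $\operatorname{pr}$. Lift the suspension field orthogonally to the fibres of $\operatorname{pr}$, and add $\operatorname{pr}(I)-I$. This gives a field $f$ with trap $K$.

Emulate $(f,K)$ with small $\eta$, and put $h=\operatorname{pr}\circ\Pi$. Every orbit in $\mathcal U$ crosses the compact set $\Sigma=\mathcal U\cap h^{-1}(\mathbb T^2\times\{0\})$ transversally, with bounded return times. The return map $P$ is continuous and injective. Moreover $h\circ P=Ah+g$ for a small continuous $g:\Sigma\to\mathbb R^2$.

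Split $g=g^u+g^s$ along the eigenspaces of $A$, whose eigenvalues are $\rho>1$ and $\rho^{-1}$. The map $P$ is a homeomorphism of $\Sigma_\infty=\bigcap_nP^n\Sigma$. On this set define
$$\chi=\sum_{n\ge0}\rho^{-n-1}g^u\circ P^n-\sum_{n\ge1}\rho^{1-n}g^s\circ P^{-n}.$$
Then $g+\chi\circ P=A\chi$, so $H=h+\chi$ satisfies $H\circ P=AH$ on $\Sigma_\infty$.

Extend $\chi$ continuously to $\Sigma$. The map $H\circ P^n\circ\iota$ of $\mathbb T^2$ is homotopic to $A^n$, and hence is onto. Thus $H(P^n\Sigma)=\mathbb T^2$ for all $n$, and compactness gives $H(\Sigma_\infty)=\mathbb T^2$. So $P|_{\Sigma_\infty}$ has entropy at least $\log\rho$. The flow on the attractor is its suspension under a continuous roof function, and therefore has positive entropy. ∎

## 5 Conclusion

The list of stability-preserving modifications of linear networks in [1] cannot be extended by the remaining one, even if the conclusion is weakened to a bound on the number of attractors or to zero entropy. The same holds for unrestricted catalysts and reversals in Max-Min networks.

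Our emulation is a uniform approximation of vector fields, not a conjugacy, and we do not claim that the attractors are transitive. The construction uses widely separated rate constants, and we have not estimated the chain length. Whether one regulation makes Max-Min networks universal remains open.

## Appendix: Proofs

### Proof of Theorem 3

We first replace the chain by a bank of linear oscillators:
$$\dot u=-\varphi(u)-q_0-2\operatorname{Re}\sum_{\alpha=1}^ma_\alpha q_\alpha,\qquad \dot q_\alpha=s_\alpha q_\alpha+\varphi(u)\quad(0\le\alpha\le m). \tag{5}$$
Here $s_0=0$, $q_0\in\mathbb R$, and $q_1,\dots,q_m\in\mathbb C$.

**Lemma 6.** *Given $(f,K)$ and $\eta$, there are distinct $s_1,\dots,s_m$ with $\operatorname{Re}s_\alpha\le0<\operatorname{Im}s_\alpha$ for which the following holds. For every sufficiently small $\sigma>0$ there are $a_\alpha\in\mathbb C$ with $\sum|a_\alpha|\le\frac14$ such that (5) $\eta$-emulates $(f,K)$. On its trap $\mathcal U_0$, the variables $u$, $q_0$, and all $q_\alpha$ with $\operatorname{Re}s_\alpha<0$ are $O(\sigma)$.*

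*Proof.* **Step 1: the target.** Translate $K$ into $(0,\infty)^d$. Decrease $\eta$ so that the trap inequalities of $K$ hold for all vectors within $\eta$ of $f$. For $\beta\in\mathbb Z^d$, write $\|\beta\|=\sum_l|\beta_l|$ and $I^{|\beta|}=\prod_lI_l^{|\beta_l|}$.

If $\beta'$ is $\beta$ with its $l$th sign reversed, then $\beta I^{|\beta|}-\beta'I^{|\beta'|}=2\beta_lI^{|\beta|}e_l$. So the fields $\beta I^{|\beta|}$ span the polynomial fields whose $l$th component is divisible by $I_l$ for each $l$. Approximating $f_l/I_l$ by polynomials gives $D\ge1$ and a combination $f_1$ of these fields, with $1\le\|\beta\|\le D$, such that $|f-f_1|<\eta/2$ on $K$.

Choose $\omega\in(0,\infty)^d$ with rationally independent entries, and put $\nu_\beta=\beta\cdot\omega$. Scale $\omega$ so that $|\nu_\beta|>1$ whenever $1\le\|\beta\|\le D$. Let $\mathcal B=\{\beta:\|\beta\|\le D,\ \nu_\beta>0\}$. Since $\beta$ and $-\beta$ give opposite fields, we can write
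$$f_1(I)=\sum_{\beta\in\mathcal B}g_\beta\,\beta\,I^{|\beta|},\qquad g_\beta\in\mathbb R. \tag{6}$$

**Step 2: the linear part.** For $z\in\mathbb C^d$, put $u_0(z)=\sum_l(z_l+\bar z_l)$. Let $\partial_l$ denote the derivative with respect to $\arg z_l$, and let $\partial_\omega=\sum_l\omega_l\partial_l$. For $\lambda,\epsilon>0$ and $h_\beta\in\mathbb C$, consider
$$\begin{aligned}
\dot u&=-\varphi(u)-q_0-2\lambda\operatorname{Re}\sum_{\beta\in\mathcal B}h_\beta q_\beta+\partial_\omega u_0(z),\\
\dot q_0&=\varphi(u),\qquad \dot q_\beta=(\mathrm i\nu_\beta-\lambda)q_\beta+\varphi(u),\qquad \dot z_l=\mathrm i\omega_lz_l+\mathrm i\epsilon\varphi(u).
\end{aligned}\tag{7}$$
This has the form (5). The variable $q_\beta$ has pole $\mathrm i\nu_\beta-\lambda$ and coefficient $\lambda h_\beta$. The variable $z_l/(\mathrm i\epsilon)$ has pole $\mathrm i\omega_l$ and coefficient $\epsilon\omega_l$.

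Let $\xi=(u,q_0,(q_\beta))$, regarded as a real vector. Its equation is
$$\dot\xi=J\xi+\mathbf b\,(\varphi(u)-u)+\mathbf e\,\partial_\omega u_0,$$
with constant vectors $\mathbf b,\mathbf e$ and a matrix $J$ of size $2+2|\mathcal B|$. Every zero of $s+G(s)$ is an eigenvalue of $J$, where
$$G(s)=1+\frac1s+\sum_{\beta\in\mathcal B}\left(\frac{\lambda h_\beta}{s+\lambda-\mathrm i\nu_\beta}+\frac{\lambda\bar h_\beta}{s+\lambda+\mathrm i\nu_\beta}\right).$$

Given $\gamma\in\mathbb R^{\mathcal B}$, we determine $h$ by requiring
$$G(\mathrm i\nu_\beta)=\gamma_\beta\qquad(\beta\in\mathcal B). \tag{8}$$
This is a real-linear system for $h$ whose matrix is the identity plus $O(\lambda)$. For small $\lambda$ it has a unique solution, which is affine in $\gamma$. At $\gamma=0$ we have $h_\beta=-1-1/(\mathrm i\nu_\beta)+O(\lambda)$.

We claim that $J$ is Hurwitz for $\gamma=0$ and small $\lambda$. Two zeros of $s+G(s)$ approach the roots of $s^2+s+1$ as $\lambda\to0$. To find the others, put $s=\mathrm i\nu_\beta+\lambda\zeta$ and $\Delta=1+\mathrm i(\nu_\beta-1/\nu_\beta)$. Locally uniformly for $\zeta\ne-1$,
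$$s+G(s)\longrightarrow\Delta+\frac{\mathrm i\nu_\beta-\Delta}{1+\zeta}.$$
The limit has a simple zero at $\zeta=-\mathrm i\nu_\beta/\Delta\ne-1$, with real part $-(\nu_\beta^2-1)/|\Delta|^2<0$. By Rouché's theorem, $s+G(s)$ has a zero in the open left half-plane near each $\mathrm i\nu_\beta$. Together with their conjugates, these account for all remaining eigenvalues, which proves the claim.

Fix such a $\lambda$, small enough that $\lambda\sum|h_\beta|<\frac18$ at $\gamma=0$. This inequality and the Hurwitz property persist for $\gamma$ near $0$. The poles $s_\alpha$ are now fixed. All estimates below are uniform for $\gamma$ near $0$.

**Step 3: the response to the oscillations.** For a polynomial $H$ in $z,\bar z$, let $[H]_\beta$ be the sum of its terms $z^a\bar z^b$ with $a-b=\beta$. On this component, $\partial_l$ acts as $\mathrm i\beta_l$ and $\partial_\omega$ acts as $\mathrm i\nu_\beta$. The component $[H]_0$ is the average of $H$ over the arguments of $z$.

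We construct a real polynomial $\hat\xi(z)$ of degree at most $2D$, without constant term, such that
$$\partial_\omega\hat\xi=J\hat\xi+\mathbf b\,(\hat\varphi-\hat u)+\mathbf e\,\partial_\omega u_0. \tag{9}$$
Here $\hat u$ is the $u$-component of $\hat\xi$, and $\hat\varphi$ is the Taylor polynomial of $\varphi\circ\hat u$ of degree $2D$. The terms of degree $n$ in $\hat\varphi-\hat u$ involve only terms of $\hat u$ of lower degree. Also, $\partial_\omega-J$ is invertible on homogeneous polynomials, since $\partial_\omega$ has imaginary eigenvalues and $J$ is Hurwitz. So (9) can be solved degree by degree, with coefficients that are smooth in $\gamma$.

Eliminating the $q$-components from (9) gives
$$\mathrm i\nu_\beta[\hat u-u_0]_\beta=-G(\mathrm i\nu_\beta)[\hat\varphi]_\beta\qquad(\beta\ne0). \tag{10}$$

For $\beta\in\mathcal B$, let $z^{[\beta]}$ be the monomial $z^a\bar z^b$ of least degree with $a-b=\beta$. When $\gamma=0$, equations (8) and (10) show that each monomial in $\hat u-u_0$ either contains a factor $z_l\bar z_l$ or has degree above $D$. No such monomial divides $z^{[\beta]}$. So the coefficient of $z^{[\beta]}$ in $\hat\varphi$ equals its coefficient in $\varphi(u_0)=u_0-u_0^2+\cdots$, which is
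$$C_\beta=(-1)^{\|\beta\|-1}\frac{\|\beta\|!}{\prod_l|\beta_l|!}\ne0.$$
For $\gamma$ near $0$ it follows that
$$[\hat\varphi]_\beta=z^{[\beta]}\big(C_\beta+O(|\gamma|+|z|^2)\big). \tag{11}$$

**Step 4: the mean drift.** Along (7),
$$\tfrac d{dt}|z_l|^2=-\epsilon\,\varphi(u)\,\partial_lu_0. \tag{12}$$
We therefore compute the average of
$$\Psi_l:=-\hat\varphi\,\partial_lu_0=\hat\varphi\,\partial_l(\hat u-u_0)-\hat\varphi\,\partial_l\hat u.$$
The function $\varphi(\hat u)\partial_l\hat u$ is an angular derivative, so its average is zero. Hence the last term has average $O(|z|^{2D+2})$. By (10), the first term has average
$$\sum_{\beta\ne0}\overline{[\hat\varphi]_\beta}\;\mathrm i\beta_l[\hat u-u_0]_\beta=-\sum_{\beta\ne0}\frac{\beta_l}{\nu_\beta}G(\mathrm i\nu_\beta)\big|[\hat\varphi]_\beta\big|^2.$$
This sum is finite, and its terms with $\|\beta\|>D$ are $O(|z|^{2D+2})$. Pairing $\beta$ with $-\beta$ and using (8), we obtain
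$$[\Psi]_0=-2\sum_{\beta\in\mathcal B}\frac{\gamma_\beta}{\nu_\beta}\,\beta\,\big|[\hat\varphi]_\beta\big|^2+O(|z|^{2D+2}). \tag{13}$$

Now set
$$\epsilon=\sigma^{2D},\qquad \gamma_\beta=-\frac{\nu_\beta g_\beta}{2C_\beta^2}\,\sigma^{2D+1-2\|\beta\|},\qquad I_l=\frac{|z_l|^2}{\sigma^2}.$$
Then $\gamma=O(\sigma)$, and $\sum|a_\alpha|\le\frac14$ for small $\sigma$. Choose $r_0$ with $\sum_lI_l\le r_0-1$ on $K$, and work in the ball $|z|^2\le r_0\sigma^2$. There (6), (11) and (13) give
$$[\Psi]_0=\sigma^{2D+1}\big(f_1(I)+O(\sigma)\big). \tag{14}$$

**Step 5: the trap.** Define real polynomials
$$H_l=\sum_{\beta\ne0}\frac{[\Psi_l]_\beta}{\mathrm i\nu_\beta},\qquad \Pi_l=\sigma^{-2}\big(|z_l|^2-\epsilon H_l\big).$$
Then $\partial_\omega H_l=\Psi_l-[\Psi_l]_0$. Since $H_l$ has no terms of degree below two, $\Pi=I+O(\epsilon)$.

Let $J_0$ be the matrix $J$ at $\gamma=0$. Choose an inner product with $\langle J_0\chi,\chi\rangle\le-c_0\|\chi\|^2$ for some $c_0>0$. Put $\chi=\xi-\hat\xi(z)$ and
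$$\mathcal U_0=\{|z|^2<r_0\sigma^2,\quad \Pi(z)\in K,\quad \|\chi\|\le\sigma^{2D+1/2}\}.$$
For small $\sigma$, the condition $\Pi\in K$ keeps $z$ away from the boundary of the ball. So $\mathcal U_0$ is compact. On it, $\xi=O(\sigma)$.

On $\mathcal U_0$, equations (7) and (9) give
$$\dot\chi=J\chi+\mathbf b\big[(\varphi(u)-u)-(\hat\varphi-\hat u)\big]+O(\epsilon\sigma)=J_0\chi+O(\sigma\|\chi\|)+O(\sigma^{2D+1}).$$
Here we used $\varphi'(0)=1$ and $\varphi(\hat u)-\hat\varphi=O(\sigma^{2D+1})$. For small $\sigma$, it follows that $\|\chi\|^2$ has negative derivative wherever $\|\chi\|=\sigma^{2D+1/2}$.

Next, $\varphi(u)-\hat\varphi=O(\sigma^{2D+1/2})$ and $\dot H_l=\partial_\omega H_l+O(\epsilon\sigma^2)$ on $\mathcal U_0$. By (12) and (14),
$$\sigma^2\dot\Pi=\epsilon\big([\Psi]_0+O(\sigma^{2D+3/2})\big)=\epsilon\sigma^{2D+1}\big(f_1(\Pi)+O(\sigma^{1/2})\big).$$
For small $\sigma$ this is condition 2 of Definition 2, with $\kappa=\sigma^{4D-1}$. By the choice of $\eta$, it also gives the trap inequalities for the constraint $\Pi\in K$. So $\mathcal U_0$ is a trap.

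Finally, put $z_l=\sigma\sqrt{I_l}$, with $I$ in a compact box in $(0,\infty)^d$ whose interior contains $K$. The map $I\mapsto\Pi$ is $O(\epsilon)$-close to the identity in $C^1$. By the contraction principle it has a continuous right inverse on $K$ that is $O(\epsilon)$-close to the identity. Taking $\xi=\hat\xi(z)$ gives $\iota$. ∎

We now pass from (5) to (4) in two steps.

**Small histories.** For a piecewise continuous real function $\theta$ of compact support in $[0,\infty)$, let
$$\mathcal M\theta=\Big(\int_0^\infty e^{s_\alpha t}\theta(t)\,dt\Big)_{0\le\alpha\le m}.$$
The numbers $0,s_\alpha,\bar s_\alpha$ with $\alpha\ge1$ are distinct, so their exponentials are linearly independent on $[0,1]$. Hence $\mathcal M$ has a real-linear right inverse $\Lambda_*$ whose values are supported in $[0,1]$. It does not depend on $\sigma$.

Let $\mathcal I=\{\alpha\ge1:\operatorname{Re}s_\alpha=0\}$. For $T\ge1$, define
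$$(\Lambda_Tq)(t)=\frac2T\operatorname{Re}\sum_{\alpha\in\mathcal I}q_\alpha e^{-s_\alpha t}\quad(0\le t\le T),$$
and let it vanish for $t>T$. As $T\to\infty$, $\|\Lambda_Tq\|_\infty\to0$. Also, $(\mathcal M\Lambda_Tq)_\alpha$ tends to $q_\alpha$ for $\alpha\in\mathcal I$ and to $0$ otherwise. These limits are uniform on compact sets.

Put $\Lambda q=\Lambda_Tq+\Lambda_*(q-\mathcal M\Lambda_Tq)$. Then $\mathcal M\Lambda q=q$. By Lemma 6, $\|\Lambda q\|_\infty\le O(\sigma)+o(1)$ on $\mathcal U_0$ as $T\to\infty$. Fix $\sigma$, and then $T$, so that
$$|\varphi(u)|\le\tfrac18,\qquad\|\Lambda q\|_\infty\le\tfrac18\qquad\text{on }\mathcal U_0. \tag{15}$$
In particular $|u|\le\frac12$ there.

**The chain.** Put
$$\zeta_0=1-k^{-3/2},\qquad \zeta_\alpha=1+s_\alpha/k-2k^{-3/2}\quad(\alpha\ge1).$$
For $\alpha\ge1$ we have $|\zeta_\alpha|^2\le1-4k^{-3/2}+O(k^{-2})$, so $|\zeta_\alpha|\le\zeta_0<1$ for large $k$. Define
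$$b_j=\frac1k\Big(\zeta_0^{j-1}+2\operatorname{Re}\sum_{\alpha=1}^ma_\alpha\zeta_\alpha^{j-1}\Big),\qquad Q_\alpha(\delta)=\frac1k\sum_{j=1}^L\zeta_\alpha^{j-1}\delta_j.$$
Then $b_j\ge\zeta_0^{j-1}/(2k)>0$. These lower bounds sum to $\sqrt k/2$ over all $j\ge1$, so $\sum_jb_j>1$ if $k$, and then $L$, is large.

Along (4),
$$\dot u=-\varphi(u)-Q_0-2\operatorname{Re}\sum_{\alpha=1}^m a_\alpha Q_\alpha,\qquad \dot Q_\alpha=k(\zeta_\alpha-1)Q_\alpha+\varphi(u)-\zeta_\alpha^L\delta_L.$$
Consider the compact set
$$\mathcal U_1=\Big\{(u,\delta):\ (u,Q(\delta))\in\mathcal U_0,\quad |\delta_j|\le\tfrac14+\tfrac j{4L}\ \ (1\le j\le L)\Big\}.$$
On it, $(u,Q)$ obeys (5) with an error $O(k^{-1/2})+O(\zeta_0^L)$. This is below the margin if $k$, and then $L$, is large. The bounds on $|\delta_j|$ increase strictly with $j$, and $|\delta_0|\le\frac18$. So the trap inequalities hold for these bounds as well.

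It remains to lift $\iota$. For $L\ge kT$, put $\delta_j=(\Lambda q)(j/k)$. As $k\to\infty$, $\zeta_\alpha^{j-1}-e^{s_\alpha j/k}\to0$ uniformly for $j\le kT$. By convergence of Riemann sums, the linear map $q\mapsto Q(\delta)$ tends to the identity. By (15), for large $k$ the map $Q$ therefore has a linear right inverse that sends the $q$-components of $\mathcal U_0$ into $\{\|\delta\|_\infty<\frac14\}$. This lifts $\iota$ continuously to $\mathcal U_1$.

Hence (4) $\eta$-emulates $(f,K)$ with trap $\mathcal U_1$ and readout $\Pi(u,Q(\delta))$. Using the margin once more, we replace the $b_j$ by nearby positive rationals. ∎

### Proof of Theorem 1

We need the following elementary form of the quasi-steady-state approximation.

**Lemma 7.** *Suppose that $F$ $\eta$-emulates $(f,K)$ with trap $\mathcal U$. Consider a system with smooth coefficients,*
$$\dot\xi=\tilde F(\xi,\vartheta,\mu),\qquad \mu\dot\vartheta=B(\xi)(\vartheta-\vartheta_0(\xi))+\mu\,r(\xi,\vartheta,\mu),$$
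*where $B(\xi)$ is Hurwitz and $\tilde F(\xi,\vartheta_0(\xi),0)=F(\xi)$ on $\mathcal U$. For all sufficiently small $\mu>0$, this system $\eta$-emulates $(f,K)$, with a trap in any prescribed neighborhood of the graph of $\vartheta_0$ over $\mathcal U$.*

*Proof.* Let $P(\xi)$ be the smooth positive definite solution of $B^TP+PB=-\mathrm{Id}$, and put $\chi=\vartheta-\vartheta_0(\xi)$. Consider the set $\{\xi\in\mathcal U,\ \chi^TP\chi\le\varrho^2\}$. For small $\varrho$ and $\mu$, the field $\tilde F$ is within the margin of $F$ on this set. Moreover,
$$\tfrac d{dt}\,\chi^TP\chi=-|\chi|^2/\mu+O(1).$$
For fixed $\varrho$ and small $\mu$, this is negative where $\chi^TP\chi=\varrho^2$. So the set is a trap. Keep $\Pi$, and lift $\iota$ by taking $\chi=0$. ∎

Take $L,k,b_j$ from Theorem 3. Put $S_j=b_j+\dots+b_L$ and $S=1+S_1>2$. Give $\tilde{\mathscr N}_L$ the following rate constants.

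| Reaction | Constant |
|---|---|
| $\emptyset\to X$ | $S$ |
| $X+Y\to\emptyset$ | $S/\mu$ |
| $X\to P_1$, $\ C^*\to C$, $\ C\to\emptyset$ | $1/\mu$ |
| $P_j\to P_{j+1}$ | $kS_{j+1}/S_j$ |
| $P_j\to C$ | $kb_j/S_j$ |
| $C\to C^*+Y$ | $S_1/\mu$ |

The stoichiometry matrix has full row rank. Use the affine coordinates
$$y=1+u-\frac1S,\qquad p_j=\frac{S_j(1-\delta_j)}{kS_1},\qquad (x,c,c^*)=\mu\,(v,\hat c,\hat c^*).$$
The chain equations become those of (4), with $1-v$ in place of $\delta_0$. The other equations are
$$\begin{aligned}
\dot u&=S_1\hat c+v-S(1+u)v, & \mu\dot v&=S\big(1-(1+u)v\big),\\
\mu\dot{\hat c}&=\frac1{S_1}\sum_jb_j(1-\delta_j)-S\hat c+\hat c^*, & \mu\dot{\hat c}^*&=S_1\hat c-\hat c^*.
\end{aligned}$$

The fast variables are $\vartheta=(v,\hat c,\hat c^*)$. Their matrix consists of the entry $-S(1+u)<0$ and a $2\times2$ block with negative trace and determinant $1$. So it is Hurwitz. The quasi-steady state is
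$$v=\frac1{1+u}=1-\varphi(u),\qquad \hat c^*=S_1\hat c=\sum_jb_j(1-\delta_j).$$
Substituting it gives exactly (4). Since $|u|,|\delta_j|\le\frac12$ and $S>2$, all concentrations are positive near its graph. Lemma 7 completes the proof. ∎

### Proof of Theorem 2

Keep $L,k,b_j,S$ as above. Choose an integer $Z\ge2$ such that every $Zb_j$ is an integer. Put $n_0=Z-1$ and $n_j=Zb_j$, so that $U=ZS$.

In both modified networks, give the reactions (2) the constant $k$. Give the reaction with sole reactant $X$ the constant $1/\mu$, and give $X+Y\to W$ the constant $S/\mu$. Use the coordinates
$$1+Sy=U(1+u),\qquad kp_j=1-\delta_j,\qquad x=\mu v.$$
The chain equations are again those of (4), with $1-v$ in place of $\delta_0$.

**(a)** Give $W\to X$ the constant $1$. The stoichiometric classes are the level sets of $x+w$. On the class $x+w=U$,
$$\dot u=v+\sum_jb_j(1-\delta_j)-S(1+u)v,\qquad \mu\dot v=U\big(1-(1+u)v\big)-\mu v.$$
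Substituting $v=1/(1+u)$ gives (4), and Lemma 7 applies with $\vartheta=v$.

**(b)** Give the inflow the constant $1$, give $W\to X+Y$ the constant $\mu$, and give $Y+E\to\emptyset$ the constant $1/\mu$. There are $L+4$ species and the rank is $L+3$. The stoichiometric classes are the level sets of
$$Uw+(U-1)x+y-e+\sum_{j=1}^L(n_j+\dots+n_L)p_j.$$
Take the level $U^2/\mu$, and put $e=\mu\hat e$. Then $\mu w=U+\mu r$, where $r$ is a polynomial in $u,\delta,v,\hat e,\mu$. The equations become
$$\begin{aligned}
\dot u&=v+\sum_jb_j(1-\delta_j)-S(1+u)v+\frac{U-y\hat e+\mu r}Z,\\
\mu\dot v&=U\big(1-(1+u)v\big)+\mu r,\qquad \mu\dot{\hat e}=U-y\hat e.
\end{aligned}$$
The fast matrix is $\operatorname{diag}(-U(1+u),-y)$, which is Hurwitz. Substituting $v=1/(1+u)$, $\hat e=U/y$ and $\mu=0$ gives (4). So Lemma 7 applies with $\vartheta=(v,\hat e)$.

In both cases, $U>2$ and $|u|,|\delta_j|\le\frac12$ ensure that all concentrations are positive on the trap when $\mu$ is small. ∎
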